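# The Cost of Aggregation Depth for Sliding-Window Self-Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches of distributed streams are often combined along a tree and queried afterwards for a window chosen by the user. For counts, and for self-joins with error proportional to the squared number of arrivals, a tree of height $h$ is known to inflate the sketches by at most a factor $O(h)$. We ask what the height costs when the self-join size must be estimated with *relative* error, and we show that the cost is exponential. For streams of size $N$, we give a sketch of $\epsilon^{-2}(O(\log N))^{2h+2}$ bits that also answers inner-product and $\ell_2$ point queries. We then prove that, for every fixed $h\ge4$, any protocol needs $\Omega((\log N/\log\log N)^{(h-1)/2})$ bits on some tree, even with shared randomness and full knowledge of the topology. On a balanced binary tree with about $N$ nodes, the optimal message size lies between $2^{\Omega(\sqrt{\log N})}$ and $2^{O(\sqrt{\log N\log\log N})}$, so it is neither polylogarithmic nor polynomial.

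## 1. INTRODUCTION

A monitoring network can rarely ship its raw data to one place. Each site summarizes its stream, intermediate nodes combine the summaries they receive, and the root answers queries about recent arrivals. The ECM-sketches of Papapetrou, Garofalakis and Deligiannakis [17] support this *order-preserving aggregation*, with the query range chosen after the summaries have been sent. Their errors add up over the levels of the hierarchy, so $h$ levels cost a factor $O(h)$ in size.

For a window with frequency vector $f$, an ECM-sketch estimates the self-join size $\|f\|_2^2$ to within $\epsilon\|f\|_1^2$. This can be far larger than the quantity being estimated.

*Example:* Suppose that a window contains $10^6$ packets with distinct destinations. An attack adds $10^4$ packets to one destination, spread thinly over many routers. The self-join size grows a hundredfold, so an estimate with 50% relative error exposes the attack. An error of $\epsilon\|f\|_1^2$ can hide it unless $\epsilon<10^{-4}$. □

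Relative error is cheap if either the window or the distribution is dropped. Without windows, AMS sketches [3] can be added along any tree. On a single stream, $\tilde O(\epsilon^{-2}\log^2N)$ bits suffice for sliding windows [11]. One might therefore expect the two requirements together to cost a factor polynomial in $h$. This expectation turns out to be false.

**Our Contributions.** We determine the dependence on the height up to a constant factor in the exponent.

• **Relative-Error Aggregation.** We introduce *time-signed sketches*, which answer self-join, inner-product and point queries with $\ell_2$ guarantees. Their size is polylogarithmic for every constant height, whatever the fan-in (Theorem 1), and is $N^{o(1)}$ on every tree (Theorem 2). We know of no earlier summary with these guarantees, even for one level of aggregation.

• **Each Level Multiplies the Cost.** We prove that exponential growth is unavoidable for arbitrary protocols (Theorem 3). The optimal worst-case message size is $(\log N)^{\Theta(h)}$ throughout the range $4\le h\le\log^{0.49}N$.

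• **Balanced Binary Trees.** For the architecture used in the experiments of [17], we determine the logarithm of the optimal message size to within a factor $O(\sqrt{\log\log N})$ (Corollary 1).

## 2. RELATED WORK

**Sliding-Window Queries.** Exponential histograms [9] solve basic counting. Relative-error self-joins were obtained through smooth histograms [6] and improved through difference estimators [20]. Feng, Swartworth and Woodruff [11] proved the nearly tight bound $\tilde\Theta(\epsilon^{-2}\log^2N)$. Tirthapura and Woodruff [19] allow timestamps to arrive out of order. In all of these algorithms, one processor sees the raw arrivals.

**Distributed Aggregation.** Randomized waves [12] and ECM-sketches [17] combine windowed counts, and Chan et al. [7] monitor counts, frequent items and quantiles continuously. A windowed count is a relative-error rank query, for which there are summaries that are mergeable [2] along arbitrary trees [10]. For self-joins *without* windows, Jayaram and Woodruff [14] need only $\tilde O(\epsilon^{-2}\log h)$ bits per edge. Our upper bound uses their observation that independent, unbiased errors can be charged to the norm of a sum of nonnegative vectors. It also uses the signed dyadic covers of Das, Gehrke and Riedewald [8], and checkpoints in the style of [6].

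**Lower-Bound Techniques.** Planting a common key and measuring its effect in Hellinger distance follows [4]. Linearizing the effect of a short message is common in distributed estimation [1, 5]. Jain et al. [13] use a related linearization on trees, where bounded messages shift the threshold for reconstructing a broadcast bit. We also borrow the idea of revealing a random part of the input to weaken correlations [16, 18], and the be-the-leader argument [15]. The new ingredient is a decomposition showing that expired data and bounded messages together force a large loss at every level.

## 3. PRELIMINARIES

**Aggregation Protocols.** Each leaf of a rooted tree holds a stream of arrivals $(x,\tau)$, with key $x\in[N]$ and time $\tau\in[N]$. There are at most $N$ nodes and at most $N$ arrivals in total, and $N$ is a power of two. Every non-root node sends one $s$-bit message to its parent. The message is computed from the node's stream or from its children's messages. Nodes know the tree and share random bits.

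The root is then given a starting time $t$. With probability $1-\delta$, it must answer a query on the window $[t,N]$:

- a *self-join query* asks for $\|f^t\|^2$ to within $\epsilon\|f^t\|^2$;
- a *point query* asks for $f^t(x)$ to within $\epsilon\|f^t\|$;
- an *inner-product query* on two distributed streams asks for $\langle f^t,f'^t\rangle$ to within $\epsilon\|f^t\|\|f'^t\|$.

| Notation | Description |
|---|---|
| $h$, $K$ | Height and number of leaves of the tree |
| $\ell$ | $1+\log_2N$ |
| $f_v^t$ | Frequency vector of the arrivals below node $v$ at times $\ge t$ |
| $f^t$ | The same vector for the root |
| $\lVert\cdot\rVert$ | Euclidean or $L^2$ norm |

**Table 1: Notation.**

**AMS Sketches.** For 4-wise independent signs $\sigma$ and fixed vectors $p,q$, expanding the products gives [3]
$$E\langle\sigma,p\rangle\langle\sigma,q\rangle=\langle p,q\rangle,\qquad E\langle\sigma,p\rangle^2\langle\sigma,q\rangle^2\le3\|p\|^2\|q\|^2.\tag{1}$$

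**Hellinger Distance.** We write $H^2(P,Q)=\sum_m(\sqrt{P(m)}-\sqrt{Q(m)})^2$. This quantity is jointly convex, is subadditive on product distributions, and does not increase under post-processing. It satisfies $\mathrm{TV}^2\le H^2\le\min(2,\mathrm{KL})$. Information is measured in nats.

## 4. TIME-SIGNED SKETCHES

A node can afford to send sketches of only a few suffixes of its data. Its parent must therefore use a suffix that starts too early. The expired arrivals in that suffix may be insignificant at each child and still dominate the sum, because different children may hold the same keys. We prevent this by giving each child its own random signs on the time axis.

**Checkpoints.** Each non-root node $v$ has a set of $O(\ell)$ *checkpoints* in $[N]$, which includes time 1. Let $b_v(t)$ be the latest checkpoint that is at most $t$. The checkpoints are *valid* if
$$\|f_v^{b_v(t)}\|^2\le8\|f_v^t\|^2\quad\text{for all }t.$$

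**Signs.** Each non-root node $v$ has 4-wise independent signs $\xi_v(D)$, indexed by the dyadic intervals $D\subseteq[N]$ and independent across nodes. Let $\mathcal D(t)$ be the partition of $[t,N]$ into at most $\ell$ maximal dyadic intervals. Define
$$\phi_v(\tau)=\sum_{D\ni\tau}\xi_v(D),\qquad\psi_v(t)=\sum_{D\in\mathcal D(t)}\xi_v(D).$$
Then $E[\psi_v(t)\phi_v(\tau)]=\mathbf 1[\tau\ge t]$. In addition, all nodes share independent AMS signs $\sigma$ on the keys.

**Counters.** For a leaf $v$, let $\pi(v)$ consist of $v$ and its non-root ancestors, and set
$$Y_v(t)=\sum_{\text{arrivals }(x,\tau),\ \tau\ge t}\ \sigma(x)\prod_{w\in\pi(v)}\phi_w(\tau).$$
For an internal node $v$, set
$$Y_v(t)=\sum_{\text{children }w}\psi_w(t)\,Y_w(b_w(t)).$$
Each node sends its checkpoints together with its counter values at them. Its parent $v$ can then evaluate $Y_v(t)$ for every $t$.

### 4.1 Query Answering

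LEMMA 1. *For fixed valid checkpoints, the root's counter is $Y(t)=\langle\sigma,\hat f\rangle$, where $\hat f$ is independent of $\sigma$ and satisfies $E\hat f=f^t$ and $E\|\hat f\|^2\le(25\ell^2)^h\|f^t\|^2$.*

PROOF. In the appendix. □

Queries are answered by averaging independent counters. Each node finds its checkpoints by running an independent copy of the same scheme on its own subtree.

THEOREM 1. *Let $0<\epsilon,\delta\le1/2$. On every tree of height $h$, self-join, point and inner-product queries can be answered with messages of $O(h\,25^h\,\ell^{2h+2}\epsilon^{-2}\log(1/\delta))$ bits.*

PROOF. In the appendix. □

### 4.2 Deep Trees

In a deep tree, it pays to aggregate less often.

THEOREM 2. *On every tree with $K$ leaves, the same queries can be answered with messages of $2^{O(\sqrt{\log K\log\log N})}\,\ell^{O(1)}\epsilon^{-2}\log(1/\delta)$ bits.*

PROOF. Give each leaf's sketch rank 0, and fix an integer $q\ge2$. Whenever a non-root node holds at least $q$ sketches of the same rank, it acts as their virtual parent and replaces them by one sketch of the next rank. It forwards all sketches that remain. The root combines everything it receives.

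This schedule depends only on the topology, so every leaf knows its virtual ancestors. A sketch of rank $i$ covers at least $q^i$ leaves. Hence the virtual tree has height at most $1+\log_qK$, and each edge carries at most $q(1+\log_qK)$ sketches. Apply Theorem 1 with $\log_2q=\lceil\sqrt{\log K\log\log N}\,\rceil$. □

## 5. LIMITS OF MULTI-LEVEL AGGREGATION

Time-signed sketches lose a polylogarithmic factor at each level. We now show that every protocol does.

THEOREM 3. *There are absolute constants $c_1,c_2$ such that the following holds for all integers $h\ge4$ and $C\ge c_2$. There are a number $N_0=C^{O(h^2C^2)}$ and a tree of height $h$, with at most $N_0$ nodes, on which every protocol for self-join queries or for point queries with $N\ge N_0$, $\epsilon=1/2$ and $\delta=1/3$ has*
$$s\ge(C/c_1)^{h-1}.$$
*All nodes on any one level of the tree have the same fan-in, which is a power of two.*

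COROLLARY 1. *Let $\epsilon=1/2$ and $\delta=1/3$.*

*(a) For fixed $h\ge4$, the optimal message size on the worst tree of height $h$ is $\Omega((\log N/\log\log N)^{(h-1)/2})$ and $O(\log^{2h+2}N)$. For all $4\le h\le\log^{0.49}N$, it is $(\log N)^{\Theta(h)}$.*

*(b) On the complete binary tree with $N/2$ leaves, it is at least $2^{\Omega(\sqrt{\log N})}$ and at most $2^{O(\sqrt{\log N\log\log N})}$.*

PROOF. The upper bounds are Theorems 1 and 2. For (a), take $C$ to be a small constant times $\sqrt{\log N/\log\log N}/h$. For (b), take a constant $C\ge\max(2c_1,c_2)$ and $h=\Theta(\sqrt{\log N})$ with $N_0\le N/2$. The tree of Theorem 3 arises from a subtree of the binary tree by contracting levels. It can therefore simulate any protocol on the binary tree, with the unused leaves left empty. □

### 5.1 The Hard Input for One Level

In the hard inputs, key $z$ arrives only at time $z$, so a stream is a multiset of integers. For an interval $I$, let $\mathrm{Poi}(I,n)$ be the random multiset in which the elements of $I$ have independent Poisson multiplicities of mean $n/|I|$.

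After fixing the shared randomness, we regard a node $v$ as a *channel with parameters $(I,n)$*. It receives a multiset on $I$, generates streams for its leaves, and outputs the message that the protocol sends from $v$. A leaf uses the multiset itself as its stream. We call a node *$L$-bounded* if it sends every possible message with probability at least $e^{-L}$, whatever it receives.

To measure what a channel retains, split a $\mathrm{Poi}(I,n)$ input into a *revealed* part $\mathrm{Poi}(I,\beta n)$ and an independent *hidden* part. The *$\beta$-view* is the revealed part together with the message. *Planting $z$* means adding one copy of $z$ to the hidden part. Let $\Delta_z(v)$ be the squared Hellinger distance between the $\frac12$-views with and without $z$ planted, and define
$$\Phi(v)=\frac n{|I|}\sum_{z\in I}\Delta_z(v).$$

Let $L\ge C\ge2$, with $L$ a power of two, and put
$$\Lambda=L^{4(C+1)},\qquad k=\Lambda^{C+1}.$$
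Suppose that $v$ has $k$ children, each a channel with parameters $(I,n)$, and that $L^{4C}$ divides $|I|$. A random *setting* consists of three successive uniform choices:

- an effective fan-in $\kappa\in\{\Lambda^2,\Lambda^3,\dots,\Lambda^{C+1}\}$;
- a number of blocks $r=L^{4j}$, with $j\in\{1,\dots,C\}$;
- one block $B$ among the $r$ equal consecutive blocks of $I$.

Let $B^-$ be the part of $I$ before $B$, and let $\alpha=r/\kappa$. Note that $r\le\Lambda/L^4$ and $\alpha\le1/\Lambda$. Given the setting, $v$ becomes a channel with parameters $(B,n/\kappa)$. On input $X$, it proceeds as follows.

1. It divides its children into $\kappa$ fixed equal groups and activates one uniformly random child from each. All streams below inactive children are empty.
2. It draws *junk* $J$ on $B^-$, with Poisson multiplicities of mean $\alpha n/|I|$, and sets $A=X+J$.
3. It gives each active child $A$ plus an independent *private* Poisson multiset. The private multiplicities have mean $(1-\alpha)n/|I|$ on $B^-\cup B$ and $n/|I|$ on the rest of $I$.

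If $X\sim\mathrm{Poi}(B,n/\kappa)$, each active child receives exactly $\mathrm{Poi}(I,n)$. A child thus learns nothing about the setting.

LEMMA 2. *Suppose that $v$ and its children are $L$-bounded, and let $\bar\Phi$ be the average of $\Phi$ over the children. Then, for an absolute constant $c_0$, the expectation over the setting satisfies*
$$E\,\Phi(v)\le c_0\left(\bar\Phi/C+1/L\right).$$

The intuition is as follows. Planting $z$ moves the distribution of the children's messages in some direction. We decompose that direction according to how heavily *older* keys use it. Heavily used directions are drowned by the junk. Rarely used directions are too numerous for the short message of $v$ to preserve. Only an intermediate band survives, and the $C$ choices of $r$ lead to essentially disjoint bands. The formal proof is in the appendix.

### 5.2 Many Levels

We apply this construction at each of the $h-1$ levels between the leaves and the root, obtaining nested blocks. The query window starts at the innermost block, so all junk has expired. A key planted in that block then dominates the self-join size, and the root must detect it. However, $\Phi$ is $O(L)$ at the leaves, where $L$ is proportional to the message size, and each level divides it by $\Omega(C)$. This yields Theorem 3, whose full proof is also in the appendix.

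## 6. CONCLUSIONS

For relative-error self-joins over sliding windows, the cost of order-preserving aggregation is exponential in the height of the hierarchy. Shallow hierarchies admit polylogarithmic sketches at any fan-in, whereas balanced binary trees do not.

Two gaps remain. For fixed height, the exponent of $\log N$ lies between $(h-1)/2$ and $2h+2$. For binary trees, the exponents differ by a factor $O(\sqrt{\log\log N})$. Our upper bounds require the tree to be known in advance. They concern message size, and we have not optimized running time or evaluated the sketches experimentally.

## APPENDIX

**PROOF OF LEMMA 1.** Let $F_v^t(x,\tau)$ be the number of arrivals $(x,\tau)$ below $v$ if $\tau\ge t$, and zero otherwise. Define $G_v^t=F_v^t$ at the leaves, and at internal nodes define
$$G_v^t(x,\tau)=\sum_{\text{children }w}\psi_w(t)\phi_w(\tau)\,G_w^{b_w(t)}(x,\tau).\tag{2}$$
Unrolling the counters gives $Y(t)=\langle\sigma,\hat f\rangle$ with $\hat f(x)=\sum_\tau G^t_{\rm root}(x,\tau)$.

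For an array $G$ and a time interval $J$, write $G(J)=\sum_{\tau\in J}G(\cdot,\tau)$. For a partition $\mathcal P$ of $[N]$ into intervals, write $\|G\|_{\mathcal P}^2=\sum_{J\in\mathcal P}\|G(J)\|^2$. We show by induction that a node $v$ of height $d$ satisfies, for all $t$ and $\mathcal P$,
$$EG_v^t=F_v^t,\qquad E\|G_v^t\|_{\mathcal P}^2\le(25\ell^2)^d\|f_v^t\|^2.$$
Nonnegativity gives $\|F_v^t\|_{\mathcal P}\le\|f_v^t\|$, which settles the leaves.

In (2), the signs $\xi_w$ are independent of $G_w$, and $b_w(t)\le t$. The summand for $w$ therefore has mean $F_w^t$. For fixed $G$, we have $(\phi_wG)(J)=\sum_D\xi_w(D)G(J\cap D)$. Applying (1) to each coordinate gives
$$E\|\psi_w(t)\phi_wG\|_{\mathcal P}^2\le3\ell\sum_{J\in\mathcal P}\sum_D\|G(J\cap D)\|^2.$$
The double sum consists of $\ell$ squared partition norms, one for each dyadic length. The summands of (2) are independent, so induction and the validity of the checkpoints give
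$$E\|G_v^t\|_{\mathcal P}^2\le\|f_v^t\|^2+24\ell^2(25\ell^2)^{d-1}\sum_w\|f_w^t\|^2.$$
Nonnegativity also gives $\sum_w\|f_w^t\|^2\le\|f_v^t\|^2$, which completes the induction. The lemma is the case $\mathcal P=\{[N]\}$. □

**PROOF OF THEOREM 1.** First assume valid checkpoints, and let $V=(25\ell^2)^h$. Average $V$ counters that share $\sigma$ and have independent time signs. The result is $\langle\sigma,\bar f\rangle$, where $E\bar f=f^t$ and $E\|\bar f\|^2\le2\|f^t\|^2$.

Take two such averages, one for each stream, with the same $\sigma$ and independent time signs. By (1), their product has mean $\langle f^t,f'^t\rangle$ and second moment at most $12\|f^t\|^2\|f'^t\|^2$. Self-joins are the case $f'=f$. For point queries, $\sigma(x)\langle\sigma,\bar f\rangle$ has mean $f^t(x)$ and second moment at most $2\|f^t\|^2$. A median of means then achieves failure probability $\delta/2$ with $O(V\epsilon^{-2}\log(1/\delta))$ counters.

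To choose its checkpoints, a node $v$ acts as the root of a separate run on its subtree. This run uses fresh signs, error $1/2$, and failure probability $\delta/(4N^2)$. (A leaf computes exact values.) Let $M(t)$ be the largest self-join estimate over all starting times $t'\ge t$. The checkpoints are time 1 and the times at which $\lceil\log_2M(t)\rceil$ changes, with $\log 0=-\infty$. If all estimates are correct, there are $O(\ell)$ checkpoints, and
$$\|f_v^{b_v(t)}\|^2\le2M(b_v(t))\le4M(t)\le6\|f_v^t\|^2.$$
The run for $v$ uses only the checkpoints of its proper descendants, which are independent of that run's signs. By a union bound over nodes, times and both streams, all checkpoints are valid with probability at least $1-\delta/2$. Oversized messages are truncated in the event of failure.

The ancestors of a node have distinct heights, so their auxiliary runs add $\sum_{d<h}(25\ell^2)^d\,O(\ell+\log(1/\delta))=O(V\log(1/\delta))$ counters. Each counter is sent at $O(\ell)$ checkpoints. Each value is an integer of magnitude at most $N\ell^{2h}$ and takes $O(h\ell)$ bits. □

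**PROOF OF LEMMA 2.** All implicit constants are absolute. We begin with a bound on what one message can say about planted keys.

LEMMA 3. *Consider an $L$-bounded channel whose hidden input $X$ has independent Poisson multiplicities with means $\mu_z$. Let the view consist of the message and of side information independent of $X$. Let $\rho_z$ be the likelihood ratio of the view when $z$ is planted. Then, at every value of the view,*
$$\sum_z\mu_z(\sqrt{\rho_z}-1)^2\le\sum_z\mu_z(\rho_z\ln\rho_z-\rho_z+1)\le L.$$
*In particular, $\Phi\le2L$ for every $L$-bounded channel.*

PROOF. The first inequality holds termwise. The posterior of $X$ has density at most $e^L$ relative to the prior, so its divergence from the prior is at most $L$. The Poisson identity $E[X_zF(X)]=\mu_zEF(X+\{z\})$ shows that the posterior mean of $X_z$ is $\mu_z\rho_z$. Now apply $\mathrm{KL}\ge E_{\rm post}Z-\ln E_{\rm prior}e^Z$ to $Z=\sum_zX_z\ln\rho_z$. □

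*The children's views.* Fix $\kappa$ and put $\omega=n/(\kappa|I|)$. Let $\bar\Delta_z$ be the average of $\Delta_z$ over the $k$ children. Let $m_i$ consist of the identity of the active child in group $i$ and that child's $\beta$-view, where the revealed part is taken from its private multiset. Let $P^i$ and $P_z^i$ be the laws of $m_i$ without and with $z$ planted. These laws do not depend on $r$ or $B$.

The function $\mathcal K(\beta)=\omega\sum_{z,i}\mathrm{KL}(P_z^i\|P^i)$ is nondecreasing, since discarding revealed points is post-processing. Lemma 3 gives $\mathcal K(1/2)\le2L$. We may therefore fix $\beta\le1/2-1/\Lambda$, independently of $r$ and $B$, so that
$$\mathcal K(\beta+1/\Lambda)-\mathcal K(\beta)\le4L/\Lambda.\tag{3}$$

Let $\mathcal H=\bigoplus_iL^2(P^i)$. Its elements are functions on the disjoint union of the ranges of the $m_i$. Define $\eta_z\in\mathcal H$ to be $\sqrt{P_z^i/P^i}-1$ on the $i$th range. Post-processing and Lemma 3 give
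$$\|\eta_z\|^2\le\kappa\bar\Delta_z,\qquad\omega\sum_z\eta_z(m)^2\le2L/\kappa\quad\text{for every }m.\tag{4}$$

*The parent's view.* Now fix $r$ and $B$ as well. Unless stated otherwise, expectations refer to the experiment with nothing planted. Let $a$ be the $\frac12$-view of $v$. We regard $A$ as also recording which of its points are revealed in $a$. Given $A$, the $m_i$ are independent.

For any $z\in I$, consider planting $z$ in all active children, and let $(1+y_z)^2$ be the resulting likelihood ratio of $a$, with $y_z\ge-1$. Then
$$\Phi(v)=r\omega\sum_{z\in B}\|y_z\|^2,\qquad\omega\sum_{z\in B^-\cup B}\|y_z\|^2\le2L/r.\tag{5}$$
The equality is the definition of $\Phi$. The inequality is Lemma 3 applied to the hidden part of $A$, whose means are at least $\alpha n/(2|I|)=r\omega/2$.

The pair $(A,m_i)$ can be simulated from the child's identity and its $(\beta+1/\Lambda)$-view, by randomly splitting the revealed points. The simulation is the same whether or not $z$ is planted. Post-processing and subadditivity thus give
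$$\|y_z\|^2\le\min(2,\kappa\bar\Delta_z).\tag{6}$$

Define $\tilde\eta_z$ like $\eta_z$, but using the laws of $m_i$ conditional on $A$. Then $E(\tilde\eta_z(m_i)-\eta_z(m_i))^2$ is the squared Hellinger distance between two laws of $(A,m_i)$: the planted law, and the unplanted law reweighted by $P_z^i/P^i$. The KL divergence between these two laws equals the planted-versus-unplanted divergence of $(A,m_i)$ minus that of $m_i$. By the simulation and (3),
$$\omega\sum_{z,i}E(\tilde\eta_z(m_i)-\eta_z(m_i))^2\le4L/\Lambda.\tag{7}$$

Finally, we bound the mutual information $\mathrm I$. A child's hidden input can be written as a sum of $\Lambda/2$ independent copies of $A$ and an independent remainder. Its message has entropy at most $L$, so symmetry gives $\mathrm I(m_i;A)\le2L/\Lambda$. Conditional independence gives $\sum_i\mathrm I(m_i;a\mid A)\le L$. Hence
$$\sum_i\mathrm I(m_i;A,a)\le3\kappa L/\Lambda.\tag{8}$$

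*Heavy keys.* Call $z$ *light* if $\kappa\bar\Delta_z\le1/\Lambda$, and *heavy* otherwise. By (5) and (6), the contribution of heavy keys to the average of $\Phi(v)$ over $B$ is at most
$$\frac n{|I|}\sum_{z\text{ heavy}}\bar\Delta_z\min\left(1,\frac2{\kappa\bar\Delta_z}\right).$$
Successive choices of $\kappa$ differ by a factor $\Lambda$. For fixed $z$, the minimum therefore sums to at most 3 over the choices of $\kappa$ that make $z$ heavy. So heavy keys contribute at most $3\bar\Phi/C$ to $E\Phi(v)$. From now on, $\kappa$ is fixed and **all sums over keys are restricted to light keys.**

*Linearization.* For $\eta\in\mathcal H$, define
$$S(\eta)=\sum_i\big(\eta(m_i)-E[\eta(m_i)\mid A]\big),\qquad\mathcal R\eta=E[S(\eta)\mid a].$$
The linear map $\mathcal R$ depends on $r$ and $B$. Conditional independence gives $\|\mathcal R\eta\|\le\|S(\eta)\|\le\|\eta\|$. The next lemma shows that $\mathcal R$ describes the parent accurately, even when the protocol is nonlinear.

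LEMMA 4. $\ \omega\sum_z\|y_z-\mathcal R\eta_z\|^2=O(L^2/\Lambda)$.

PROOF. Let $\chi(x)=\min(x,x^2)$. Call a family $(V_z)$ of nonnegative random variables *small* if $\omega\sum_zE\chi(V_z)=O(L^2/\Lambda)$. Equivalently, $V_z\le V_z'+V_z''$ for nonnegative variables with $\omega\sum_zE[(V_z')^2+V_z'']=O(L^2/\Lambda)$. One direction follows by splitting according to whether $V_z\le1$. The other follows from $\chi(x+x')\le4x^2+2x'$. Smallness is therefore preserved by addition, constant multiples and conditional expectation.

We first show that $E[\sum_i\eta_z(m_i)^2\mid A,a]$ is small. Let $\nu^i$ be the law of $m_i$ given $(A,a)$. The values $m$ with $\nu^i(m)\le4P^i(m)$ contribute at most $4\|\eta_z\|^2$, and $\omega\sum_z\|\eta_z\|^4\le2L/\Lambda$ by lightness and (4). The other values have $\nu^i$-mass at most $4H^2(\nu^i,P^i)$. By (4) and (8), their expected contribution, summed over $z$ with weight $\omega$, is at most $(2L/\kappa)(12\kappa L/\Lambda)$. This proves the claim. Together with (7), it shows that both
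$$U_z=\sum_iE[\eta_z(m_i)^2\mid A]\quad\text{and}\quad\tilde U_z=\sum_iE[\tilde\eta_z(m_i)^2\mid A]$$
are small.

Let $\Psi_z=\prod_i(1+\tilde\eta_z(m_i))$. Its square is the likelihood ratio of $(A,m_1,\dots,m_\kappa)$, so
$$1+y_z=E[\Psi_z^2\mid a]^{1/2}.$$

Condition on $A$ for the moment. Write $u_i=E\tilde\eta_z(m_i)^2$, $u=\sum_iu_i=\tilde U_z$, and $\tilde S=S(\tilde\eta_z)$. Each factor of $\Psi_z$ has second moment 1 and mean $1-u_i/2\in[0,1]$. Put $p=E\Psi_z$ and $q=E\tilde S^2$. Independence gives
$$p\ge\max(0,1-u/2),\qquad u-u^2/4\le q\le u,\qquad E\Psi_z\tilde S\ge pq.$$
It follows that
$$E(\Psi_z-1-\tilde S)^2\le2-2p+q(1-2p)\le\min(2u,\tfrac54u^2)\le2\chi(\tilde U_z).$$
Now remove the conditioning and let $S_z=S(\eta_z)$. Using (7) to replace $\tilde S$ by $S_z$, we obtain
$$\omega\sum_zE(\Psi_z-1-S_z)^2=O(L^2/\Lambda).$$
By the triangle inequality for conditional $L^2$ norms, we may thus replace $1+y_z$ by $E[(1+S_z)^2\mid a]^{1/2}$.

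Let $V_z=E[S_z^2\mid a]$. We have $|\mathcal R\eta_z|\le\sqrt{V_z}$ and
$$E[(1+S_z)^2\mid a]=(1+\mathcal R\eta_z)^2+\mathrm{Var}(S_z\mid a).$$
The square root of this expression differs from $1+\mathcal R\eta_z$ by at most $2\sqrt{V_z}$ always, and by at most $V_z$ when $V_z\le1/4$. The squared difference is therefore at most $16\chi(V_z)$.

It remains to show that $V_z$ is small. Let $\Xi_z$ be the sum of the cross terms in $S_z^2$. Then
$$S_z^2\le2\sum_i\eta_z(m_i)^2+2U_z+|\Xi_z|.$$
Conditional independence gives $E[\Xi_z^2\mid A]\le2U_z^2$. Hence $E[\chi(|\Xi_z|)\mid A]\le2\chi(U_z)$, and $|\Xi_z|$ is small. All three terms on the right thus have small conditional expectations given $a$. □

The following lemma uses the bound on the size of the parent's message.

LEMMA 5. *For every value of $a$ there is a vector $w_a\in\mathcal H$ with $\|w_a\|^2\le16L$, such that*
$$\omega\sum_zE\big(\mathcal R\eta_z(a)-\langle w_a,\eta_z\rangle\big)^2=O(L^3/\Lambda).$$

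PROOF. On the $i$th range, let $P=P^i$, let $\nu$ be the law of $m_i$ given $a$, and let $\bar\nu(m)=E[\Pr(m_i=m\mid A)\mid a]$. Sums over $m$, including those in $H^2$, run over all $\kappa$ ranges. By definition,
$$\mathcal R\eta(a)=\sum_m(\nu(m)-\bar\nu(m))\,\eta(m).$$
Given $(A,a)$, the law of $(m_1,\dots,m_\kappa)$ has density at most $e^L$ relative to its product law given $A$. The divergences of its marginals therefore sum to at most $L$. Averaging over $A$ given $a$, convexity yields $H^2(\nu,\bar\nu)\le L$.

Call $m$ *bad* if $\max(\nu(m),\bar\nu(m))>4P(m)$. Let $w_a$ be zero on bad values and $(\nu-\bar\nu)/P$ elsewhere. Then $\|w_a\|^2\le16H^2(\nu,\bar\nu)\le16L$. By Cauchy–Schwarz and (4),
$$\omega\sum_z\Big(\sum_{m\text{ bad}}(\nu-\bar\nu)\eta_z\Big)^2\le L\cdot\frac{2L}\kappa\sum_{m\text{ bad}}(\sqrt\nu+\sqrt{\bar\nu})^2.$$
The last sum is at most $16(H^2(\nu,P)+H^2(\bar\nu,P))$. Its expectation is $O(\kappa L/\Lambda)$ by convexity and (8). □

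*The decomposition.* Put $g_z=\sqrt\omega\,\eta_z$, so that $\sum_z\|g_z\|^2\le\bar\Phi$ by (4). In the finite-dimensional span of these vectors, define for $0\le j\le C$
$$\Gamma_z=\sum_{x\le z}g_xg_x^{\mathsf T},\qquad\theta_j=L^{-4j-2},\qquad e_z^j=\theta_j(\theta_j+\Gamma_z)^{-1}g_z.$$
These objects do not depend on $r$ or $B$. When $r=L^{4j}$, we write
$$g_z=(g_z-e_z^{j-1})+(e_z^{j-1}-e_z^j)+e_z^j.\tag{9}$$

By (5), light keys contribute $\sum_B\sum_{z\in B}\omega\|y_z\|^2$ to the average of $\Phi(v)$ over the $r$ blocks, where $y_z$ is defined relative to $B$. By Lemma 4, this is at most
$$2\sum_B\sum_{z\in B}\|\mathcal Rg_z\|^2+O(rL^2/\Lambda).$$
The last term is $O(1/L)$. We bound the three parts of (9) separately.

*First part.* We have $g_z-e_z^{j-1}=\sum_{x\le z}c_xg_x$, where $c_x=\langle g_x,(\theta_{j-1}+\Gamma_z)^{-1}g_z\rangle$. Since $\theta_{j-1}=L^2/r$,
$$\sum_xc_x^2=g_z^{\mathsf T}\Gamma_z(\theta_{j-1}+\Gamma_z)^{-2}g_z\le\frac{r\|g_z\|^2}{4L^2}.$$
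For $z\in B$, every $x\le z$ lies in $B^-\cup B$. So (5) and Lemma 4 give $\sum_{x\le z}\|\mathcal Rg_x\|^2=O(L/r)$. By Cauchy–Schwarz, $\|\mathcal R(g_z-e_z^{j-1})\|^2=O(\|g_z\|^2/L)$. The total over all blocks is $O(\bar\Phi/L)$, which is $O(\bar\Phi/C)$.

*Second part.* On an eigenspace of $\Gamma_z$ with eigenvalue $\lambda$, the map $g_z\mapsto e_z^{j-1}-e_z^j$ is multiplication by
$$\frac{\theta_{j-1}}{\theta_{j-1}+\lambda}-\frac{\theta_j}{\theta_j+\lambda}.$$
These multipliers are nonnegative, and their sum over $j$ is at most 1. Hence $\sum_j\|e_z^{j-1}-e_z^j\|^2\le\|g_z\|^2$. Every $\mathcal R$ is a contraction, so the total over all blocks, averaged over $j$, is at most $\bar\Phi/C$.

*Third part.* Fix $a$ and consider the ridge-regression objectives
$$\mathcal Q_z(w)=\theta_j\|w\|^2+\sum_{x\le z}\big(\mathcal Rg_x(a)-\langle w,g_x\rangle\big)^2.$$
The minimizer of $\mathcal Q_z$ is $w^*=(\theta_j+\Gamma_z)^{-1}\sum_{x\le z}\mathcal Rg_x(a)\,g_x$. By the linearity of $\mathcal R$, its last residual is
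$$\mathcal Rg_z(a)-\langle w^*,g_z\rangle=\mathcal Re_z^j(a).$$
So $\min\mathcal Q_z$ exceeds the preceding minimum by at least $(\mathcal Re_z^j(a))^2$. Sum over $z$, evaluate the final objective at $w_a$, and take expectations. Lemma 5 gives
$$\sum_z\|\mathcal Re_z^j\|^2\le16L\theta_j+O(L^3/\Lambda)=O\left(\frac1{Lr}\right).$$
The total over the $r$ blocks is $O(1/L)$.

Adding the three parts and the contribution of the heavy keys proves Lemma 2. □

**PROOF OF THEOREM 3.** Let $d=h-1\ge3$. We take $c_1$ sufficiently large, and then $c_2$ sufficiently large in terms of $c_1$. Let $L$ be the power of two in $[2(C/c_1)^d,4(C/c_1)^d)$, and define $k$ as in Section 5.1. Let $\gamma$ be the least power of two that is at least $10^4(d+2)$, and put
$$n_0=k^d,\qquad N_0=128\gamma n_0^2.$$
Then $\ln N_0=O(d^2C^2\ln C)$. Since $d\ge3$ and $c_2$ is large, we have $L\ge C$ and $L\ge2\ln(100N_0)$. The root of our tree has $\gamma n_0$ children, each of which is the root of a complete $k$-ary tree of height $d$.

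Suppose that a correct protocol has $s\le L/2$. Let each node independently replace its message by a uniformly random string with probability $1/(100N_0)$. This makes every node $L$-bounded and adds at most $0.01$ to the failure probability.

*The input.* The leaves have parameters $(I_0,n_0)$, where $I_0=[N_0]$. For each level $i=1,\dots,d$, draw one setting $(\kappa_i,r_i,I_i)$ with $I_i\subset I_{i-1}$, and use it at all nodes of that level. These nodes have parameters $(I_i,n_i)$, where $n_i=n_{i-1}/\kappa_i$.

Divide the root's children into $\gamma n_d$ equal groups. Activate one random child from each group, and give the active children independent $\mathrm{Poi}(I_d,n_d)$ inputs. Choose $z$ uniformly in $I_d$. In the *planted* case, add $z$ to each of these inputs. The query starts at $t=\min I_d$.

*The root must detect the planted key.* Level $i$ has $\gamma n_i$ active nodes, each with $n_0/n_i$ active leaves. Without planting, every active leaf holds $\mathrm{Poi}(I_0,n_0)$. The expected number of arrivals is thus $\gamma n_0^2$, and planting adds $\gamma n_0$. By Markov's inequality, there are at most $N_0$ arrivals with probability at least $0.99$.

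All junk precedes $t$. Without planting, the window therefore contains only copies of the private multisets and of the level-$d$ inputs, and these multisets are independent given the settings. Those given to level $i$ contribute at most
$$\gamma n_i\cdot n_i\cdot(n_0/n_i)^2=\gamma n_0^2$$
to $\sum_x\mathrm{Var}f^t(x)$. Every key has mean frequency at most $1/128$, so the squared means sum to at most $\gamma n_0^2$. Hence $E\|f^t\|^2\le(d+2)\gamma n_0^2$, and $\|f^t\|\le\gamma n_0/10$ with probability at least $0.99$.

Planting adds $\gamma n_0$ to $f^t(z)$. On the event above, correct answers separate the two cases:

- a self-join estimate is at most $0.015(\gamma n_0)^2$ without planting and at least $0.5(\gamma n_0)^2$ with it;
- a point estimate at $z$ is at most $0.15\gamma n_0$ without planting and at least $0.45\gamma n_0$ with it.

In each case, the root decides correctly with probability at least $2/3-0.03$. Condition on the shared randomness, the settings, $z$, and the root's active children. The two laws of the root's incoming messages have expected total variation distance at least $1/4$, and hence expected squared Hellinger distance at least $1/16$.

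*The root cannot detect it.* Under this conditioning, the incoming messages are independent. Their squared Hellinger distance is at most the sum of $\Delta_z$ over the root's active children. The expectation of this sum is $\gamma\Phi_d$, where $\Phi_i$ denotes the expected average of $\Phi$ over all nodes of level $i$.

Lemma 3 gives $\Phi_0\le2L$. Lemma 2, applied conditionally on the shared randomness and the lower settings, gives $\Phi_i\le c_0(\Phi_{i-1}/C+1/L)$. For $C\ge2c_0$, we conclude that
$$\frac1{16}\le\gamma\Phi_d\le\gamma\left(2L\Big(\frac{c_0}C\Big)^d+\frac{2c_0}L\right)\le\gamma\left(8\Big(\frac{c_0}{c_1}\Big)^d+c_0\Big(\frac{c_1}{c_2}\Big)^d\right).$$
Since $\gamma=O(d)$, our choice of $c_1$ and $c_2$ makes the right side smaller than $1/16$ for every $d\ge3$. This contradiction shows that $s>L/2\ge(C/c_1)^{h-1}$. □
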